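Claude

*Autonomous unpublished manuscript*

*Research Article*

# Splitting of Convex Sunny Nonexpansive Retracts in Uniformly Smooth Banach Spaces

Iterative methods for strict pseudocontractions are often set on a sunny nonexpansive retract of a space with a weakly sequentially continuous duality mapping. We ask which sets these hypotheses allow. We first show that, in a uniformly smooth space, every closed convex nonexpansive retract splits along the largest Hilbert $\ell_2$-summand of its closed affine hull. No interior point is required. Suppose in addition that the space is uniformly convex and its normalized duality mapping is weakly sequentially continuous. We prove that every bounded retract is then the $\ell_2$-product of a convex subset of a Hilbert space and a compact set. For unbounded retracts, the second factor has a weakly sequentially continuous sunny nonexpansive retraction.

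## 1. Introduction

Let $E$ be a smooth real Banach space with normalized duality mapping $j$. In this paper a *retract* of $E$ is a nonempty closed convex set $C$ for which there is a mapping $Q:E\to C$ with

$$Qc=c\quad(c\in C),\qquad \|Qx-Qy\|\le\|x-y\|\quad(x,y\in E).\tag{1.1}$$

The retraction $Q$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for all $x\in E$ and $t\ge0$.

Zheng and Shi [1] approximate fixed points of a strict pseudocontraction $T:C\to C$ by the iteration

$$x_{n+1}=\alpha_n\delta\vartheta(x_n)+[(1-\eta)I-\alpha_nA]x_n+\eta[(1-k)Q_Cx_n+kTQ_Cx_n],\tag{1.2}$$

where $\vartheta$ is a contraction and $A$ is a strongly positive linear operator. The iterates may leave $C$, so a sunny nonexpansive retraction $Q_C$ is needed on all of $E$. They also assume that $E$ is uniformly convex and 2-uniformly smooth, and that $j$ is weakly sequentially continuous.

The assumptions on $C$ and on $j$ enter their proof at different places. Our question is what they mean together: *which bounded sets $C$ can occur in this setting?*

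There are two evident sources of examples. One is the closed convex subsets of a Hilbert space. The other is compact retracts, such as a product of shrinking squares in an $\ell_2$-sum of planes $\ell_4^2$. We show that every bounded retract is an $\ell_2$-product of one set of each kind (Theorem 3.2). The same description then holds for bounded fixed point sets. When $E$ is an $\ell_2$-sum of finite-dimensional spaces, the second factor splits further into finite-dimensional sets (Theorem 3.3).

The closest earlier results concern either sets with interior or particular spaces. Bruck [2] proved that a space of dimension at least three is a Hilbert space if some bounded smooth convex body is a retract. Gruber [3] and Beauzamy [4] studied retracts with interior through their tangent half-spaces. Descriptions by half-spaces were obtained by Davis and Enflo [5] in $\ell_p$ and by Kamińska and Lewicki [6] in certain modular sequence spaces. See also [7] and the survey [8].

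Tangent half-spaces are not available for general retracts, and in the present setting a bounded retract seldom has an interior point (Corollary 3.5). We use a flow instead. We push a point of $C$ in a Hilbert direction, keep it in $C$ by means of $Q_C$, and show that its displacement is again a Hilbert direction. This gives a splitting theorem in every uniformly smooth space (Theorem 3.1). Weak continuity of $j$ then turns any noncompact bounded sequence into an extra Hilbert direction in an ultrapower, where the splitting theorem applies again.

## 2. Preliminaries

In this section $E$ is uniformly smooth. Thus $E$ is reflexive, and Lipschitz curves in $E$ are differentiable almost everywhere and are the integrals of their derivatives. The mapping $j$ is the Fréchet derivative of $\frac12\|\cdot\|^2$. It is uniformly continuous on bounded sets, and $j(tx)=t\,jx$ for real $t$. The duality mapping of a closed subspace is obtained by restriction and is also written $j$.

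We write $X\oplus_2Y$ for a direct sum with $\|x+y\|^2=\|x\|^2+\|y\|^2$. On such a sum $j$ acts coordinatewise. For a closed convex set $C$ and $y\in C$, put

$$\begin{aligned}
N_C(y)&=\{w\in E:\langle w,j(c-y)\rangle\le0\text{ for all }c\in C\},\\
\Gamma_C(y)&=\overline{\textstyle\bigcup_{t>0}t(C-y)},\qquad Z(C)=\overline{\operatorname{span}}\,(C-C).
\end{aligned}\tag{2.1}$$

**Lemma 2.1** (see [9–11]).

(i) *Every retract $C$ has a unique sunny nonexpansive retraction $Q_C$. For $y\in C$, one has $Q_Cx=y$ if and only if $x-y\in N_C(y)$.*

(ii) *Let $E$ also be strictly convex. A nonempty fixed point set of a nonexpansive mapping $E\to E$ is a retract. So is a nonempty intersection of two retracts.*

If a closed subspace $Y$ is a retract, then $Q_Yx$ is determined by

$$\langle x-Q_Yx,jy\rangle=0\qquad(y\in Y).\tag{2.2}$$

Hence $Q_Y$ is linear, and $Y$ is 1-complemented. Note also that a retract of $E$ is a retract of every closed subspace containing it.

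The next two lemmas are known. We include their short proofs.

**Lemma 2.2.** *If $C$ is a retract, then so are $\Gamma_C(y)$, for $y\in C$, and $Z(C)$.*

*Proof.* Consider an upward directed family of retracts containing $0$. Take the pointwise weak limit of their retractions along an ultrafilter refining the order filter. This is a nonexpansive retraction onto the closure of their union.

Apply this first to the sets $t(C-y)$, and then to the cones $\Gamma_C(y)$. These cones are directed, because $\Gamma_C((y+y')/2)$ contains $\Gamma_C(y)$ and $\Gamma_C(y')$. Their union is a convex cone containing $C-C$, so it is dense in $Z(C)$. □

Define the *Hilbert part* of $E$ by

$$H(E)=\{h\in E:\ x\mapsto\langle h,jx\rangle\text{ is linear on }E\}.\tag{2.3}$$

This is a closed subspace. Its elements are the $L^2$-summand vectors of [12].

**Lemma 2.3** (see [12]). *The space $H(E)$ is a Hilbert space, and $E=H(E)\oplus_2F$ for a closed subspace $F$ with $H(F)=\{0\}$. Moreover, $H(X\oplus_2Y)=H(X)\oplus_2H(Y)$.*

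*Proof.* Let $h\in H(E)$. Integrating $\langle h,j(x+th)\rangle$ over $0\le t\le1$ gives

$$\|x+h\|^2=\|x\|^2+2\langle h,jx\rangle+\|h\|^2.\tag{2.4}$$

So $(h|h')=\langle h,jh'\rangle$ is an inner product inducing the norm of $H(E)$. Let $F$ be the common kernel of the linear functionals $\langle h,j(\cdot)\rangle$, $h\in H(E)$. By the Riesz theorem $E=H(E)+F$, and by (2.4) this is an $\ell_2$-sum. The last assertion holds because $j$ acts coordinatewise, and it implies $H(F)=\{0\}$. □

**Lemma 2.4** (see [13]). *Let $C$ be a retract and $e\in E$. For each $y_0\in C$ there is a Lipschitz curve $y:[0,\infty)\to C$ such that*

$$y(0)=y_0,\qquad e-\dot y(t)\in N_C(y(t))\quad\text{for almost every }t.\tag{2.5}$$

*For each $t$, the mapping $y_0\mapsto y(t)$ is nonexpansive.*

Indeed, the operator $y\mapsto N_C(y)-e$, with domain $C$, is accretive. By Lemma 2.1 its resolvents are the everywhere defined mappings $x\mapsto Q_C(x+te)$. Lemma 2.4 is therefore a case of the Crandall–Liggett theorem for $m$-accretive operators in reflexive spaces.

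The following lemma is the first new ingredient.

**Lemma 2.5.** *Let $e\in H(E)$, and let the retract $\Gamma$ be a cone with vertex $0$. Suppose that $\pm p\in\Gamma$ and $e-p\in N_\Gamma(0)$. Then*

$$\langle p,jx\rangle=\langle x,jp\rangle\qquad(x\in\Gamma).\tag{2.6}$$

*Proof.* Let $z\in\Gamma$ and $w\in N_\Gamma(z)$. Test the definition of $N_\Gamma(z)$ with $z+m$, where $m\in\Gamma$, and with $-ap$, where $a\in\mathbb R$. Since $\Gamma+\mathbb Rp=\Gamma$, we get

$$\langle w,jm\rangle\le0\quad(m\in\Gamma),\qquad\langle w,j(z+ap)\rangle=0\quad(a\in\mathbb R).\tag{2.7}$$

In particular, $\langle e,jp\rangle=\|p\|^2$.

Fix $x\in\Gamma$. For $s\ge0$ put $z_s=Q_\Gamma(x+se)$ and $w_s=x+se-z_s$. Both curves are Lipschitz, and $z_0=x$. By (2.7), the function $t\mapsto\langle w_t,j(z_s+ap)\rangle$ is nonpositive and vanishes at $t=s$. Its derivative at $s>0$ is therefore zero whenever it exists. Hence, for almost every $s$,

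$$\frac d{ds}\,\frac12\|z_s+ap\|^2=\langle e,j(z_s+ap)\rangle=\langle e,jz_s\rangle+a\|p\|^2,\tag{2.8}$$

where the second equality uses $e\in H(E)$. Integrating in $s$ and then differentiating in $a$, we obtain

$$\langle p,j(z_s+ap)\rangle=\langle p,j(x+ap)\rangle+s\|p\|^2.\tag{2.9}$$

Since $N_\Gamma(sp)=N_\Gamma(0)$, we have $Q_\Gamma(se)=sp$. So $u_s=z_s-sp$ satisfies $\|u_s\|\le\|x\|$. Put $g(u,b)=\langle p,j(u+bp)\rangle-b\|p\|^2$. Then (2.9) reads

$$g(u_s,s+a)=g(x,a).\tag{2.10}$$

As $b\to+\infty$,

$$g(u,b)=b\big(\|p+u/b\|^2-\|p\|^2\big)-\langle u,j(p+u/b)\rangle\longrightarrow\langle u,jp\rangle,\tag{2.11}$$

uniformly for bounded $u$. Letting $s\to\infty$ in (2.10) gives $g(x,a)=\lim_s\langle u_s,jp\rangle$, which does not depend on $a$. Using (2.11) once more,

$$\langle p,jx\rangle=g(x,0)=\lim_{a\to\infty}g(x,a)=\langle x,jp\rangle.\qquad\square$$

For a free ultrafilter $\mathcal U$ on $\mathbb N$, let $E_{\mathcal U}$ be the ultrapower of $E$, with $E$ embedded as the constant sequences. Uniform smoothness and uniform convexity pass to $E_{\mathcal U}$, and

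$$\langle[v_n],j[z_n]\rangle=\lim_{\mathcal U}\langle v_n,jz_n\rangle.\tag{2.12}$$

Let $W$ consist of the classes of bounded sequences whose weak limit along $\mathcal U$ is $0$. The last lemma is the familiar property $(m_2)$ of [14], in ultrapower form.

**Lemma 2.6.** *If $j$ is weakly sequentially continuous, then $E_{\mathcal U}=E\oplus_2W$.*

*Proof.* Reflexivity gives $E_{\mathcal U}=E\oplus W$. Let $x\in E$ and $[w_n]\in W$. The weak topology is metrizable on bounded subsets of $\overline{\operatorname{span}}\{w_n\}$. So there is a subsequence along which $w_n\rightharpoonup0$, while $\|w_n\|$ and $\|x+w_n\|$ tend to their $\mathcal U$-limits. Along it,

$$\|x+w_n\|^2-\|w_n\|^2=2\int_0^1\langle x,j(w_n+tx)\rangle\,dt\longrightarrow\|x\|^2.\qquad\square$$

## 3. Main Results

We use the following conditions:

(A1) $E$ is a uniformly smooth real Banach space;

(A2) $C$ is a retract of $E$ and $0\in C$;

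(A3) $E$ is uniformly convex and $j$ is weakly sequentially continuous.

The condition $0\in C$ is only a normalization, achieved by translation. Apart from it, (A1)–(A3) follow from the standing assumptions of [1]. By Lemma 2.3 we write

$$Z=Z(C)=H\oplus_2F,\qquad H=H(Z),\qquad H(F)=\{0\}.\tag{3.1}$$

**Theorem 3.1.** *Assume (A1) and (A2). Then*

$$C=D+M,\tag{3.2}$$

*where $D$ is a closed convex subset of the Hilbert space $H$, and $M\subset F$ is a retract of $E$ with $0\in M$ and $Z(M)=F$. The subspaces $Z$, $H$ and $F$ are 1-complemented in $E$. If $P_D$ is the metric projection of $H$ onto $D$, then*

$$Q_C=P_DQ_H+Q_M.\tag{3.3}$$

*Proof.* To prove (3.2) we work in the space $Z$, of which $C$ is a retract. Fix $e\in H$ and $y_0\in C$, and let $y$ be the curve of Lemma 2.4. The main task is to show that

$$y(t)-y_0\in H\qquad(t\ge0).\tag{3.4}$$

First, let $s>0$ be a point at which $\dot y(s)$ exists and (2.5) holds. The cone $\Gamma=\Gamma_C(y(s))$ is a retract by Lemma 2.2. It contains $\pm\dot y(s)$, and $e-\dot y(s)\in N_\Gamma(0)$. Lemma 2.5 gives

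$$\langle\dot y(s),j(c-y(s))\rangle=\langle c-y(s),j\dot y(s)\rangle\qquad(c\in C).\tag{3.5}$$

Put $\xi_t=\int_0^tj\dot y(s)\,ds\in Z^*$. Integrating (3.5), we get

$$\frac12\|c-y_0\|^2-\frac12\|c-y(t)\|^2-\langle c,\xi_t\rangle=-\int_0^t\langle y(s),j\dot y(s)\rangle\,ds\qquad(c\in C).\tag{3.6}$$

The left side is a differentiable function of $c\in Z$, and it is constant on $C$. Its derivative at a point $c\in C$ therefore vanishes on $C-c$, whose span is dense in $Z$. Thus, in $Z^*$,

$$j(c-y_0)=j(c-y(t))+\xi_t\qquad(c\in C).\tag{3.7}$$

Apply both sides to $\dot y(t)$ and use (3.5). For almost every $t$ and all $c\in C$,

$$\langle\dot y(t),j(c-y_0)\rangle=\langle c-y(t),j\dot y(t)\rangle+\langle\dot y(t),\xi_t\rangle.\tag{3.8}$$

Subtracting the case $c=y_0$ leaves $\langle\dot y(t),j(c-y_0)\rangle=\langle c-y_0,j\dot y(t)\rangle$. By integration and homogeneity,

$$\langle y(t)-y_0,jx\rangle=\langle x,\xi_t\rangle\qquad\big(x\in\mathbb R(C-y_0)\big).\tag{3.9}$$

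Next, let $x_1,x_2\in\operatorname{span}(C-C)$. Choose a polytope $\Delta\subset C$ containing $y_0$ such that $V=\operatorname{span}(\Delta-y_0)$ contains $x_1$ and $x_2$. Let $\tilde y_0$ be a relative interior point of $\Delta$, and let $\tilde y$ be the curve starting there. Then $V\subset\mathbb R(C-\tilde y_0)$. By (3.9) for this curve, the function

$$x\mapsto\langle\tilde y(t)-\tilde y_0,jx\rangle$$

is linear on $V$. As $\tilde y_0\to y_0$, Lemma 2.4 gives $\tilde y(t)\to y(t)$. Hence $x\mapsto\langle y(t)-y_0,jx\rangle$ is linear on $V$. It is therefore linear on $\operatorname{span}(C-C)$ and, by continuity, on $Z$. This proves (3.4).

Now we show that the nonempty fibres

$$C_x=\{h\in H:h+x\in C\},\qquad x\in F,$$

all coincide. Suppose that $C_x\ne\emptyset$ and $h'\in C_{x'}$. Let $h_0$ be the point of $C_x$ nearest to $h'$. Take $e=h'-h_0$ and $y_0=h_0+x$. By (3.4), $y(t)=h(t)+x$ with $h(t)\in C_x$. Testing (2.5) with $y_0$, and using the choice of $h_0$, we obtain

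$$\big(\dot h(t)\,\big|\,h(t)-h_0\big)\le\big(e\,\big|\,h(t)-h_0\big)\le0\tag{3.10}$$

almost everywhere. So $h(t)=h_0$ for all $t$, and (2.5) becomes $e\in N_C(y_0)$. Testing with $h'+x'\in C$ gives

$$0\ge\langle e,j(e+x'-x)\rangle=\|e\|^2.\tag{3.11}$$

Thus $h'=h_0\in C_x$. This proves (3.2), with $D=C\cap H$ and $M=C\cap F$. Since $Z(C)=Z$, we have $Z(M)=F$.

Finally, we return to $E$. By Lemma 2.2, $Z$ is 1-complemented, and hence so are its summands $H$ and $F$. Composing $Q_C$ with the coordinate projection onto $F$ gives a nonexpansive retraction onto $M$.

For $x\in E$, put $d_0=P_DQ_Hx$ and $m_0=Q_Mx$. Let $d\in D$ and $m\in M$. In the left side of (3.12) below, (2.2) allows us to replace $x$ by $Q_Zx$, after which $j$ acts coordinatewise. A second use of (2.2) gives

$$\begin{aligned}
&\langle x-d_0-m_0,\,j(d+m-d_0-m_0)\rangle\\
&\qquad=\langle Q_Hx-d_0,j(d-d_0)\rangle+\langle x-m_0,j(m-m_0)\rangle\le0.
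\end{aligned}\tag{3.12}$$

By Lemma 2.1, this is (3.3). □

We can now answer the question of Section 1.

**Theorem 3.2.** *Assume (A1)–(A3), and write $C=D+M$ as in Theorem 3.1. Then:*

(i) *if $M$ is bounded, in particular if $C$ is bounded, then $M$ is compact;*

(ii) *in all cases, $Q_M$ is weakly sequentially continuous on $E$.*

*Proof.* Fix a free ultrafilter $\mathcal U$, so that $E_{\mathcal U}=E\oplus_2W$. Let $M_{\mathcal U}$ be the set of classes of bounded sequences in $M$. It is a retract of $E_{\mathcal U}$, with retraction $[x_n]\mapsto[Q_Mx_n]$. If $c+w\in M_{\mathcal U}$ with $c\in E$ and $w\in W$, then $c\in M$, because $M$ is weakly closed.

First, we show that

$$c+w\in M_{\mathcal U}\quad\Longrightarrow\quad m+w\in M_{\mathcal U}\ \text{ for every }m\in M.\tag{3.13}$$

We may assume $w\ne0$. Put $Y=F\oplus_2\mathbb Rw$. Since $F$ is 1-complemented in $E$ and $\mathbb Rw$ is 1-complemented in $W$, the space $Y$ is 1-complemented in $E_{\mathcal U}$. By Lemma 2.1(ii),

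$$\widehat M=M_{\mathcal U}\cap Y$$

is a retract. It contains $M$ and $c+w$, so $Z(\widehat M)=Y$. By Lemma 2.3, $H(Y)=\mathbb Rw$. Theorem 3.1 shows that $\widehat M$ is the sum of a subset of $\mathbb Rw$ and a subset of $F$. The first contains $w$ and the second contains $M$. This proves (3.13).

Next, suppose that $R=\sup_{m\in M}\|m\|$ is finite. Every element of $M_{\mathcal U}$ has norm at most $R$. If $c+w\in M_{\mathcal U}$, then (3.13) gives

$$\|m\|^2+\|w\|^2\le R^2\qquad(m\in M),\tag{3.14}$$

so $w=0$. Thus every sequence in $M$ converges in norm along $\mathcal U$ to a point of $M$. This proves (i).

Finally, let $x_n\rightharpoonup x$. Write $[x_n]=x+v$ and $[Q_Mx_n]=c+w$, where $c\in M$ and $v,w\in W$. By Lemma 2.1(i) and (2.12),

$$\langle x+v-c-w,\,j(z-c-w)\rangle\le0\qquad(z\in M_{\mathcal U}).\tag{3.15}$$

By (3.13) we may take $z=m+w$ for any $m\in M$. Since $j(m-c)$ vanishes on $W$, we get $\langle x-c,j(m-c)\rangle\le0$. Hence $c=Q_Mx$. So $Q_Mx_n$ tends weakly to $Q_Mx$ along every free ultrafilter, which proves (ii). □

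The standard non-Hilbert spaces satisfying (A3) are $\ell_2$-sums of finite-dimensional spaces. In them, $M$ can be decomposed further.

**Theorem 3.3.** *Let $E=(\sum_{n\ge1}X_n)_{\ell_2}$ be uniformly convex and uniformly smooth, with each $X_n$ finite-dimensional, and assume (A2). Then $F=(\sum_nF_n)_{\ell_2}$ for subspaces $F_n$ with $\dim F_n\le\dim X_n$, and there are retracts $M_n$ of $F_n$ such that*

$$C=\Big\{d+\sum_nx_n:\ d\in D,\ x_n\in M_n,\ \sum_n\|x_n\|^2<\infty\Big\}.\tag{3.16}$$

*Proof.* First, we decompose $F$. Let $E_n$ be the subspace of vectors whose first $n$ coordinates vanish, and put $G_n=F\cap E_n$, so that $G_0=F$. Each $G_n$ is 1-complemented by Lemma 2.1(ii). Put $F_n=G_{n-1}\cap\ker Q_{G_n}$. Then $G_{n-1}=F_n\oplus G_n$ and $\dim F_n\le\dim X_n$.

Let $0\ne z\in F_n$, and let $e\in X_n$ be its $n$th coordinate, which is nonzero. The subspace

$$L=\mathbb Rz+G_n=G_{n-1}\cap(\mathbb Re\oplus_2E_n)$$

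is a retract. Put $p=Q_Le$. By (2.2), $\langle p,jx\rangle=\langle e,jx\rangle$ for $x\in L$. The right side is linear on $L$, vanishes on $G_n$, and is nonzero at $z$. Hence $p\in H(L)$, $Q_{G_n}p=0$ and $p\ne0$. It follows that $p$ is a nonzero multiple of $z$, and (2.4) gives

$$\|z+g\|^2=\|z\|^2+\|g\|^2\qquad(g\in G_n).$$

Therefore

$$F=F_1\oplus_2\cdots\oplus_2F_n\oplus_2G_n.\tag{3.17}$$

The components of a vector $x\in F$ in the spaces $F_n$ form a convergent series. Its sum differs from $x$ by an element of $\bigcap_nG_n=\{0\}$. Thus $F=(\sum_nF_n)_{\ell_2}$.

Next, fix $n$ with $F_n\neq\{0\}$. Write $F=F_n\oplus_2F'$, and let $\pi$ be the projection onto $F_n$. By Lemma 2.3, $H(F')=\{0\}$. For $a\in\pi M$, put $M^a=\{x\in F':a+x\in M\}$. Since $Z(M)=F$, the convex set $\pi M$ has an interior point $a$ in $F_n$. Choose $c\in M$ with $\pi c=a$, and let $V=\operatorname{span}(M^a-M^a)$.

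We claim that $V$ is dense in $F'$. For $y\in M$, there are $y'\in M$ and $t>0$ with $\pi(y'-c)=-t\pi(y-c)$. The point $(ty+y')/(1+t)\in M$ then projects to $a$, so $t(y-c)+(y'-c)\in V$. Hence the convex cone

$$V_1=\mathbb R_+(M-c)+V$$

is a linear subspace. It is dense in $F$, and $V_1\cap F'=V$. A dense linear subspace meets every closed subspace of finite codimension in a dense subset. This proves the claim.

Now let $b\in\pi M$ with $b\ne a$, and put $Y=\mathbb R(b-a)\oplus_2F'$. This subspace is 1-complemented, so $(M-c)\cap Y$ is a retract. It contains $0$, and by the claim its closed span is $Y$. Since $H(Y)=\mathbb R(b-a)$, Theorem 3.1 gives $M^b=M^a$.

Finally, all these fibres coincide and $0\in M$. So $M_n=\pi M=M\cap F_n$ is a retract, and the $F_n$-component of any point of $M$ may be replaced by any element of $M_n$ without leaving $M$. Put $M_n=\{0\}$ when $F_n=\{0\}$. Starting from $0$, we replace the components one at a time and pass to the limit. Together with (3.2), this gives (3.16). □

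**Corollary 3.4.** *Assume (A1) and (A3). A bounded closed convex set containing $0$ is a retract if and only if it has the form $D+M$, where*

(i) *$H\oplus_2F$ is a 1-complemented subspace of $E$ and $H$ is a Hilbert space;*

(ii) *$D\subset H$ is bounded, closed and convex;*

(iii) *$M$ is a compact retract of $F$.*

*In particular, all bounded retracts of $E$ are compact if and only if $E$ has no 1-complemented subspace isometric to $\ell_2$.*

*Proof.* Necessity follows from Theorems 3.1 and 3.2. For sufficiency, project onto $H\oplus_2F$ and retract in each coordinate.

If $D+M$ is not compact, then $H$ is infinite-dimensional, and so it contains a copy of $\ell_2$ that is 1-complemented in $E$. Conversely, the unit ball of such a copy is a bounded noncompact retract. □

The next result may be compared with Bruck's theorem [2]. The body need not be smooth.

**Corollary 3.5.** *Assume (A1) and (A3). If some bounded retract has nonempty interior, then $E=H\oplus_2F$, where $H$ is a Hilbert space and $\dim F<\infty$.*

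*Proof.* Here $Z=E$, and $M$ is a compact set with nonempty interior in $F$. □

We return to the setting of [1]. Suppose that $E$ is 2-uniformly smooth with constant $K$, and that $T:C\to C$ is a $\lambda$-strict pseudocontraction with $\lambda>0$. That is,

$$\begin{aligned}
\|x+y\|^2&\le\|x\|^2+2\langle y,jx\rangle+2K^2\|y\|^2&&(x,y\in E),\\
\langle Tx-Ty,j(x-y)\rangle&\le\|x-y\|^2-\lambda\|(I-T)x-(I-T)y\|^2&&(x,y\in C).
\end{aligned}\tag{3.18}$$

**Corollary 3.6.** *Assume (A1)–(A3), (3.18) and $\operatorname{Fix}(T)\ne\emptyset$. Let $0<\eta<1$ and $0<k<\min\{1,\lambda/K^2\}$.*

(i) *If $\operatorname{Fix}(T)$ is bounded, it is a translate of a set of the form described in Corollary 3.4.*

(ii) *Let $C$ be bounded, and let $\{x_n\}$ be given by (1.2) with $x_0\in C$ and $\alpha_n=0$ for all $n$. Then $\{x_n\}$ converges weakly to a fixed point of $T$, and its $F$-components in (3.1) converge in norm. If $\dim H<\infty$, the whole sequence converges in norm.*

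*Proof.* By (3.18), $S=(1-k)I+kT$ is a nonexpansive self-mapping of $C$. So $\operatorname{Fix}(T)=\operatorname{Fix}(SQ_C)$ is a retract by Lemma 2.1(ii), and (i) follows.

In (ii), the iteration reads $x_{n+1}=(1-\eta)x_n+\eta Sx_n$. By Reich's theorem [15], in a uniformly convex space with Fréchet differentiable norm such a sequence converges weakly to a fixed point of $S$. Its $F$-components lie in the compact set $M$, so they converge in norm. So do its $H$-components if $\dim H<\infty$. □

Thus, on a bounded domain, only the Hilbert factor can prevent strong convergence when the terms containing $\alpha_n$ are omitted.

*Example 3.7.* Both factors can be infinite-dimensional, even when $H(E)=\{0\}$. Let $E$ be the $\ell_2$-sum of countably many copies of $\ell_4^2$. It is uniformly convex and 2-uniformly smooth. Its duality mapping acts coordinatewise, so it is weakly sequentially continuous. Since $\ell_4^2$ is not Euclidean, $H(E)=\{0\}$.

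Choose one unit vector in each odd block, and let $D$ be the unit ball of their closed span. Let $M$ be the product of the squares $2^{-n}[-1,1]^2$ over the even blocks $n$. Then $D+M$ is a bounded retract, and $D$ and $M$ are its two factors.

*Example 3.8.* Weak sequential continuity of $j$ cannot be omitted from Theorem 3.2. For $2<p<\infty$, the space $L_p[0,1]$ is uniformly convex and 2-uniformly smooth. Truncation retracts it nonexpansively onto $C=\{x:|x|\le1\text{ a.e.}\}$. This set is bounded and noncompact, and its span is dense.

Moreover, $H(L_p)=\{0\}$, so $M=C$. Indeed, let $0\ne h\in H(L_p)$. Differentiating (2.4) gives $j(x+h)=jx+jh$. Choose a set of positive measure less than one on which $h\ne0$, and let $x$ vanish on it. Since $jx=\|x\|^{2-p}|x|^{p-2}x$, comparison on that set gives $\|x+h\|=\|h\|$. This fails when $\|x\|$ is large.
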